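# On the Limits of Out-of-Sample Mapping in Nyström Kernel Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyström kernel CCA, as analyzed by Wang (2016), trains with low-rank kernel matrices and projects new points with the exact kernel. We determine how many landmarks this out-of-sample mapping needs in the worst case. With regularization $\lambda$ and singular value gap $r$, uniform error $\Delta$ requires order $1/(\lambda^{3/2}r\Delta)$ landmarks however they are chosen, and this many suffice up to a logarithm. Statistical consistency has a much lower threshold. Under the usual range condition and uniform or ridge leverage sampling, the mapping is consistent for all kernels and distributions if and only if the number of landmarks per view is at least of order $\sqrt{\log(1/\lambda)/\lambda}$. Below this threshold the training correlation still converges to the true value, but the test correlation can tend to zero. We also give the threshold for unequal ranks and every positive smoothness, and show that damping the mapping removes it.

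## 1 Introduction

Kernel canonical correlation analysis (KCCA) looks for a function of each of two views such that the two functions are highly correlated. Let $(x_i,y_i)_{i=1}^N$ be the training pairs. Let the kernels be bounded by $1$, with separable reproducing kernel Hilbert spaces $\mathcal H_1,\mathcal H_2$ and feature maps $\phi,\psi$. Give $\mathbb R^N$ the inner product $\frac1N\sum_i a_ib_i$, and let $\hat S_i:\mathcal H_i\to\mathbb R^N$ send a function to its centered training values. Then $\hat K_i=\hat S_i\hat S_i^*$ is the centered Gram matrix divided by $N$. In the formulation of Bach and Jordan (2002), the view 1 mapping $f$ is computed from the top left singular vector $\hat u$ of $T$, where

$$T=\hat K_1(\hat K_1+\lambda)^{-1}\hat K_2(\hat K_2+\lambda)^{-1},\qquad f=\hat S_1^*(\hat K_1+\lambda)^{-1}\hat u .$$

Nyström KCCA (NKCCA) selects $M_i$ training points as landmarks in view $i$. Let $\Pi_i$ project onto the span of their features, and put $\hat L_i=\hat S_i\Pi_i\hat S_i^*$ and $\hat Q_i=\hat L_i(\hat L_i+\lambda)^{-1}$. If $(\tilde\rho,\tilde u,\tilde v)$ is the top singular triple of $\tilde T=\hat Q_1\hat Q_2$, the out-of-sample mapping of Wang (2016) is

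$$\tilde f=\hat S_1^*(\hat L_1+\lambda)^{-1}\tilde u .$$

Wang's Theorem 2 bounds its *kernel stability*. With $O(\log N/(\epsilon\lambda))$ sampled landmarks and a gap $\sigma_1(T)-\sigma_2(T)\ge r\ge2\epsilon$, it gives, with high probability,

$$\sup_x|f(x)-\tilde f(x)|\le\Big(\frac12+\frac{4\sqrt2}{r}\Big)\frac{\epsilon}{\lambda}.\tag{1}$$

Wang suggests deducing consistency from (1), which takes $M_i\gg\lambda^{-2}\log N$ landmarks in the worst case, and leaves a sharp statistical guarantee as an open problem.

**Our contributions.** First, we show that the factor $1/\lambda$ in (1) can be replaced by $1/(2\sqrt\lambda)$. No choice of landmarks, even one made with full knowledge of both views, improves the resulting landmark count by more than a logarithm (Theorems 1 and 2).

Second, and this is our main result, we find the exact condition for consistency (Theorem 3). For canonical functions of smoothness $s>0$, and ranks that are not exponentially far apart, it is

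$$\lambda\,M_1\min(M_1,M_2)^{\min(s,1)}\gtrsim\log M_1 .$$

The logarithm is necessary, smoothness beyond $s=1$ does not help, and the rank that view 1 needs depends on the rank used in view 2. The same failure occurs, without the logarithm, for the Gaussian kernel on the real line (Section 4).

Third, we give a damped mapping that retains the optimal kernel stability and is consistent whenever $M_1,M_2\to\infty$ (Theorem 4).

## 2 Landmark requirements of the out-of-sample mapping

**Notations.** We write $a\otimes b$ for the operator $c\mapsto\langle b,c\rangle a$, and drop the view index when the view is clear.

In asymptotic statements the data are i.i.d. copies of $(X,Y)$ and both kernels have unit diagonal. Let $S_1:\mathcal H_1\to L^2(P_X)$ be $g\mapsto g-\mathbb Eg(X)$, and define $S_2$ likewise. In each view set

$$C=S^*S,\quad K=SS^*,\quad L=S\Pi S^*,\quad R=K-L,\quad Q=L(L+\lambda)^{-1},\quad F=L(L+\lambda)^{-2}.$$

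Let $V$ be the operator $b\mapsto\mathbb E[b(Y)\mid X]$, compressed to the closures of the ranges of $S_2$ and $S_1$.

A *model of smoothness $s>0$* is a pair of kernels and a distribution, none depending on $N$, with two properties:

- $V$ has a top singular triple $(\rho,u,v)$ with $\rho_2:=\|V-\rho\,u\otimes v\|<\rho$.
- $u\in\operatorname{range}(K_1^s)$ and $v\in\operatorname{range}(K_2^s)$.

The case $s=1$ is the range condition of Fukumizu et al. (2007). We put $\bar s=\min(s,1)$. The mapping $\tilde f$ is *consistent* if $\min_\pm\|S_1\tilde f\pm u\|\to0$ in probability. The parameters are deterministic sequences with

$$\lambda\to0,\qquad N\lambda^3/\log N\to\infty,\qquad M_1,M_2\to\infty .\tag{2}$$

Apart from the logarithm, the condition on $\lambda$ is also that of Fukumizu et al.

Sampling is *admissible* if the $M$ landmarks of a view are drawn independently, in proportion to the $\gamma$-ridge leverage scores of the uncentered Gram matrix, for a deterministic

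$$\gamma\in[\eta_M,\infty],\qquad \eta_M:=20\log M/M .$$

The value $\gamma=\infty$ means uniform sampling. Up to the constant, this includes every $\gamma$ for which the sample size condition in Wang's Lemma 3 holds for all kernels.

We need two lemmas, both proved in the appendix. The first removes the training sample from the problem. Let $\beta=\|u-Q_1u\|+\|v-Q_2v\|$.

**Lemma 1.** *Fix a model and assume (2). There is a random $\delta=o_P(\lambda)$, not depending on the landmarks, with the following property. For any projections $\Pi_1,\Pi_2$ such that $\beta+\delta$ is small enough, and after a common sign change of $(\tilde u,\tilde v)$, there are functions $u',v'$ with*

$$\|u'-u\|+\|v'-v\|+|\tilde\rho-\rho|=O(\beta+\delta),\tag{3}$$

$$\tilde\rho u'=Q_1VQ_2v'+O(\delta),\qquad\tilde\rho v'=Q_2V^*Q_1u'+O(\delta),\tag{4}$$

*and $\tilde f=S_1^*(L_1+\lambda)^{-1}u'+O(\delta/\lambda)$ in $\mathcal H_1$. The constants depend only on $\rho$ and $\rho_2$.*

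In view 1 it follows that

$$S\Pi\tilde f=Qu'+O(\delta/\lambda),\qquad S(I-\Pi)\tilde f=\lambda^{-1}R(I-Q)u'+O(\delta/\lambda),\tag{5}$$

$$S\tilde f=\tilde\rho^{-1}KF\,VQ_2v'+O(\delta/\lambda).\tag{6}$$

The second identity in (5) shows what can go wrong: the small approximation error $(I-Q)u'$ is multiplied by the possibly large operator $R/\lambda$. The next lemma bounds both factors.

**Lemma 2.** *Fix a model of smoothness $s$, and assume (2) and admissible sampling. With probability tending to one, $\|\hat K-\hat L\|\le\eta_M$ and $\|R\|\le2\eta_M+\lambda$ in each view. Moreover,*

$$\|u-Q_1u\|=o_P(M_1^{-\bar s})+O_P(\lambda^{\bar s}),$$

*and the same holds for $v$ in view 2.*

**Remark.** The first two bounds are standard. The last contains no logarithm, which is what makes an exact threshold possible.

### 2.1 The optimal kernel stability

**Theorem 1.** *Suppose that $\|\hat K_i-\hat L_i\|\le\epsilon\lambda/2$ in both views and that $\sigma_1(T)-\sigma_2(T)\ge r\ge2\epsilon$. Then, for a suitable sign of $\tilde u$,*

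$$\sup_x|f(x)-\tilde f(x)|\le\|f-\tilde f\|_{\mathcal H_1}\le\Big(\frac12+\frac{4\sqrt2}{r}\Big)\frac{\epsilon}{2\sqrt\lambda}.$$

*Proof.* The resolvent identity gives $\|T-\tilde T\|\le\epsilon$. Step I of the proof of Wang's Theorem 2, a singular vector perturbation bound, then gives $\|\tilde u-\hat u\|\le4\sqrt2\,\epsilon/r$. Now write

$$\tilde f-f=\hat S^*(\hat K+\lambda)^{-1}\big[\tilde u-\hat u+(\hat K-\hat L)(\hat L+\lambda)^{-1}\tilde u\big]$$

and use $\|\hat S^*(\hat K+\lambda)^{-1}\|\le\sup_{\sigma\ge0}\sqrt\sigma/(\sigma+\lambda)=1/(2\sqrt\lambda)$. ∎

Wang's sampling scheme guarantees the hypothesis on $\hat K_i-\hat L_i$. Thus $O(\log N/(\lambda^{3/2}r\Delta))$ landmarks suffice for error $\Delta\le\lambda^{-1/2}$. We now show that nothing beyond the logarithm can be saved.

**Theorem 2.** *Let $\lambda\le1/4$, $r\le1/100$ and $M\ge1$. For the linear kernel on the unit ball of $\ell^2$, there is a training set with $\sigma_1(T)-\sigma_2(T)\ge r$ on which the following holds. For all nonempty landmark sets with $M_1\le M$, and for either sign of $\tilde u$,*

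$$\sup_x|f(x)-\tilde f(x)|\ge\frac1{500\sqrt\lambda}\min\Big\{1,\frac1{M\lambda r}\Big\}.$$

*Proof.* Split the sample into two equal groups, and assign signs $\sigma_i$ that are balanced within each group. Let $\chi_k$ equal $\sqrt2\sigma_i$ on group $k$ and zero elsewhere. With $e_1,e_2,n_1,\dots,n_N$ orthonormal, set

$$x_i=\sigma_i\sqrt{2\lambda}\,e_1\ \text{ in group 1},\qquad x_i=\sigma_i\sqrt{2\lambda}\,e_2+n_i/\sqrt2\ \text{ in group 2}.$$

Let $B$ be the $2\times2$ matrix for which $P=B(B+\lambda)^{-1}$ has eigenvalue $\frac12$ on $(1,1)$ and $\frac12-4r$ on $(1,-1)$. Put $y_i=\sigma_i\sqrt2B^{1/2}e_k$ in group $k$. Then $\hat K_2=B$ in the orthonormal basis $\chi_1,\chi_2$. The off-diagonal entry of $B$ is positive and less than $0.09$ times its diagonal entry.

The vectors $n_i$ contribute at most $(2N)^{-1/2}$ to $\hat S_1$ in operator norm. If $k$ distinct view 1 landmarks lie in group 2, then $\|\Pi_1e_2\|^2=4\lambda k/(1+4\lambda k)$. As $N\to\infty$ we therefore have $T\to P/2$, whose gap is $2r$, and

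$$\hat Q_1\to D=\operatorname{diag}(q_1,q),\qquad q_1\in\{0,\tfrac12\},\qquad \tfrac12-q=\frac1{2(1+8\lambda k)} .$$

In view 2, either $\hat Q_2=P$, or $\hat Q_2$ has rank one and its range is spanned by a column of $B$. There are finitely many cases, and in each the limit of $\tilde T$ has a simple nonzero top singular value. So it is enough to prove the bound in the limit, with $480$ in place of $500$. In the limit,

$$\sqrt\lambda f=\tfrac1{2\sqrt2}(1,1),\qquad\sqrt\lambda\tilde f=\big((1-q_1)\tilde u_1,\,(1-q)\tilde u_2\big).$$

Let $d=\sqrt\lambda\|f-\tilde f\|=\sqrt\lambda\sup_x|f(x)-\tilde f(x)|$. We may assume $d\le1/100$. Then $q_1=\frac12$, since otherwise $\tilde u_1=0$. Hence $|\tilde u_1-2^{-1/2}|\le2d$, both coordinates of $\tilde u$ lie in $[0.68,0.73]$, and $q\ge0.46$. In particular $\lambda k\ge1$, so $\frac12-q\ge1/(18\lambda M)$.

If $\hat Q_2$ had rank one, one coordinate of $\tilde u$ would be less than a tenth of the other. So $\hat Q_2=P$, and $\tilde u$ is an eigenvector of $DP^2D$. The matrix $P^2$ has diagonal entries $A\ge0.23$ and off-diagonal entries $0<A'\le2r$. The eigenvector equation gives

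$$6d\ \ge\ \frac{\tilde u_1^2-\tilde u_2^2}{2\tilde u_1\tilde u_2}=\frac{A(\frac14-q^2)}{A'q}\ \ge\ \frac1{80M\lambda r}.\qquad∎$$

**Remark.** On the same data, with $M\ge1/\lambda$, every function in the span of the landmarks is at distance $\Omega(1/(\lambda\sqrt M))$ from $f$. Using the exact kernel at test time is thus what turns the rate $M^{-1/2}$ into $M^{-1}$. The next theorem shows what this costs at small ranks.

### 2.2 The threshold for consistency

Let $m=\min(M_1,M_2)$ and

$$\Gamma_N=\frac{\lambda\,M_1\,m^{\bar s}}{\log M_1}.$$

**Theorem 3.** *Let $s>0$. Fix parameter sequences satisfying (2) and an admissible sampling rule in each view.*

1. *If $\liminf\Gamma_N>0$, then $\tilde f$ is consistent in every model of smoothness $s$.*
2. *If $\liminf\Gamma_N=0$ and $\log M_1=O(M_2^{\bar s})$, there is a model of smoothness $s$ in which exact KCCA is consistent and $\tilde\rho\to\rho=\frac12$, yet along a subsequence*
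$$\|S_1\tilde f\|\to\infty\qquad\text{and}\qquad\sup_{g\in L^2(P_Y)}\operatorname{Corr}\big(\tilde f(X),g(Y)\big)\to0$$
*in probability. Here $(X,Y)$ is a fresh test pair.*

*Proof of part 1.* Put $\Lambda=\log M_1/(\lambda M_1)$, so that $\Lambda=O(m^{\bar s})$. By (3), (5) and Lemma 2,

$$\|S\tilde f-u\|=O\big(\beta+\|R\|\beta/\lambda+\delta/\lambda\big)=o_P(1)+O_P(\Lambda\lambda^{\bar s}).$$

Finally, $\Lambda\lambda^{\bar s}=\Lambda^{1-\bar s}(\log M_1/M_1)^{\bar s}=O(M_1^{-\bar s^2}\log M_1)\to0$. ∎

*Proof of part 2.* In every model, Lemmas 1 and 2 give $\tilde\rho\to\rho$. Lemma 1 with $\Pi_i=I$ shows that exact KCCA is consistent. Restrict $N$ to a subsequence on which $\Gamma_N\to0$. On it, $\lambda M_1=O(\Gamma_N)\to0$ as well.

We build the model in stages, with stage $j$ defeating one sample size $N_j$. A stage has a *source*, which creates an error of order $m^{-\bar s}$, and an *amplifier*, which multiplies its input by $\log M_1/(\lambda M_1)$. A weak secondary canonical pair carries the error from the source to the amplifier.

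**Step I: the marginals and kernels.** In each view, an observation consists of a *site* $\iota$, drawn with probability $\pi_\iota$, and an independent uniform sign $\sigma$. Its feature is $\sigma\phi_\iota$ for a unit vector $\phi_\iota$, so all features have mean zero. A site is *hit* if it contains a landmark. For a set $E$ of sites, let $\chi_E$ be $\sigma\mathbf 1_E$ normalized in $L^2$.

Stage $j$ has a parameter $\theta=\theta_j>0$, with $\sum_j\theta_j\le1/200$. In its description $\lambda,M_1,m$ are evaluated at $N_j$. It adds the blocks below. Different blocks use orthogonal feature spaces, and within a block the vectors $e_0,e_i,n$ are orthonormal.

- **A source in each view.** It has an *anchor* of mass $\theta$ with feature $e_0$, and $2m$ *satellites*, each of mass $\theta/m$, with features $(e_0+e_i)/\sqrt2$.
- **A relay in view 2.** This is a single site of mass $\theta$.
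- **An amplifier in view 1.** It has a set $A$ of $2M_1$ sites and a set $B$ of $\lceil2M_1/\log M_1\rceil$ sites, with features $e_i$. Each set has total mass $\theta$, spread evenly, and we write $\pi_B=\theta/|B|$. There are also two *twins* of mass $\theta/2$ each, with features $\sqrt{1-\tau^2}\,e_0\pm\tau z/\|z\|$, where
$$z=n+\sqrt{\frac\lambda\theta}\sum_{i\in A}e_i+\sqrt{\frac{\lambda}{\pi_B\bar Z}}\sum_{i\in B}e_i .$$

The numbers $\bar Z$ and $\tau>0$ are chosen next. The remaining mass of each view, at least $0.97$, sits on a *root* site, which forms its own block.

**Step II: which sites are hit.** Let $Z$ be the number of missed sites of $B$. Let $\mathcal E_j$ be the event that $\bar Z/2\le Z\le2\bar Z$ and that the following sites are all hit: the roots, all sites of earlier stages, and the anchors, relay and twins of stage $j$.

Fix the earlier stages and $\theta$. Consider first the reference marginals in which $\tau=0$ and the mass of later stages is on the roots. They do not involve $\bar Z$. A site is drawn as a landmark with probability proportional to

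$$\hat\pi_\iota\,\langle\phi_\iota,\gamma(\Sigma+\gamma)^{-1}\phi_\iota\rangle,\qquad\Sigma=\sum_\iota\hat\pi_\iota\,\phi_\iota\otimes\phi_\iota,\tag{7}$$

where $\hat\pi$ denotes the empirical masses. This probability is at least $\hat\pi_\iota\gamma/(1+\gamma)$. Since $M\gamma/(1+\gamma)\to\infty$, each of the finitely many listed sites is hit with probability tending to one.

Let $p\le1/|B|$ be the probability that (7) assigns to a site of $B$ when $\hat\pi$ is replaced by $\pi$. Define

$$\bar Z=|B|(1-p)^{M_1}\ge M_1^{1/2-o(1)} .$$

Eventually $M_1\le1/\lambda\le N^{1/3}$. By Chernoff's bound, all ratios $\hat\pi_\iota/\pi_\iota$ are then $1+O(N^{-1/4})$ with probability tending to one. By the PSD ordering, the same relative error holds for the probabilities (7). Since $M_1p\le\log M_1$, the conditional mean of $Z$ given the sample is $(1+o(1))\bar Z$. Its conditional variance is at most its mean, because the events of missing two sites are negatively correlated. Thus the failure probabilities of the two views tend to zero.

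We now make three choices in order.

1. Take $N_j>N_{j-1}$ so large that these failure probabilities sum to at most $\theta$, and that $|B|\le M_1$, $\lambda M_1\le\theta^8$ and $\Gamma_{N_j}\le\theta^{s+7}$.
2. Take $\tau>0$ so small that their sum is at most $2\theta$ and that (10) below holds. The sampling probabilities are continuous in $\tau$, and there are finitely many possible samples.
3. Require the later stages to satisfy $10N_j\sum_{i>j}\theta_i\le\theta_j$.

By the last condition, later stages appear in a sample of size $N_j$ with probability at most $\theta_j$. So $\Pr(\mathcal E_j)\ge1-3\theta_j$ in the final model. From now on $N=N_j$ and $\mathcal E_j$ holds.

**Step III: the source.** Put $\chi_\pm=(\chi_{\rm sat}\pm\chi_{\rm anchor})/\sqrt2$. Let $P_{\rm sat},P_{\rm hit},P_{\rm miss}$ project onto the span of the $\chi_\iota$ over all, the hit, and the missed satellites. On the source block,

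$$K=2\theta\,\chi_+\otimes\chi_++\frac\theta{2m}P_{\rm sat},\qquad L=2\theta\,\chi_+\otimes\chi_++\frac\theta{2m}P_{\rm hit}.$$

The plane of $\chi_+,\chi_-$ is invariant under $K$, with eigenvalues at least $2\theta$ and $\theta/(5m)$. The top eigenvector is $\cos\omega_*\,\chi_++\sin\omega_*\,\chi_-$, where $\tan2\omega_*=1/(4m)$. Set $\omega=\omega_*m^{1-\bar s}$, which lies in $[m^{-\bar s}/9,\,m^{-\bar s}/8]$, and

$$w=\cos\omega\,\chi_++\sin\omega\,\chi_-,\qquad w^\perp=\sin\omega\,\chi_+-\cos\omega\,\chi_- .$$

For $s\ge1$, $w$ is the top eigenvector. For $s<1$, its component on the other eigenvector is at most $\omega$. In both cases

$$\|K^{-s}w\|\le2\theta^{-s}.\tag{8}$$

We estimate $c=\langle w^\perp,Q^2w\rangle$. We have $\|(I-Q)L\|\le\lambda$. Also $\frac\theta{2m}P_{\rm hit}\preceq L$, so $\|(I-Q)P_{\rm hit}\|^2\le m\lambda/(2\theta)$. Applying $I-Q$ to $2\theta\chi_+=L\chi_+-\frac\theta{2m}P_{\rm hit}\chi_+$ gives

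$$\varepsilon:=\|(I-Q)\chi_+\|\le\frac1m\sqrt{\frac{m\lambda}\theta}\le\frac23\theta^3\omega .$$

Let $D=I-Q^2\succeq0$. Then $\|D\chi_+\|\le2\varepsilon$, and

$$c=-\langle w^\perp,Dw\rangle\ge\sin\omega\cos\omega\,\langle\chi_-,D\chi_-\rangle-3\varepsilon .$$

If a fraction $\nu>0$ of the satellites is missed, then $P_{\rm miss}\chi_{\rm sat}-\nu\chi_{\rm anchor}$ lies in the kernel of $L$. Projecting $\chi_-$ onto this vector shows that $\langle\chi_-,D\chi_-\rangle\ge2\nu/(1+\nu)$. In a view with $m$ landmarks, $\nu\ge\frac12$. Writing $c_i$ for the value of $c$ in view $i$, we obtain

$$\min(c_1,c_2)\ge-2\theta^3\omega,\qquad\max(c_1,c_2)\ge\omega/2 .\tag{9}$$

**Step IV: the amplifier.** Both twins are hit, so the landmarks in this block span $e_0$, $z$ and the hit $e_i$. This span does not depend on $\tau>0$. Let $z'$ be $z$ with its hit coordinates deleted. Then

$$1\le\|z'\|^2\le1+2\lambda M_1/\theta+2\lambda/\pi_B\le2 .$$

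Keep $\Pi$ fixed and let $\tau\to0$ in $S$. In the limit, the functions supported on the missed sites form an invariant subspace of $L$. On this subspace $L=\zeta\otimes\zeta$, where

$$\zeta=\frac{Sz'}{\|z'\|}=\frac{\sqrt\lambda}{\|z'\|}\Big(|A|^{-1/2}\sum_{i\in A\text{ missed}}\chi_i+\bar Z^{-1/2}\sum_{i\in B\text{ missed}}\chi_i\Big).$$

At least half of $A$ is missed, and $Z/\bar Z\in[\frac12,2]$. Hence $\|\zeta\|^2\le3\lambda$ and $\langle\zeta,\chi_A\rangle\ge\sqrt{\lambda/8}$, and the part of $\zeta$ on $B$ has norm at least $\sqrt\lambda/2$.

On the missed sites, $F\chi_A$ equals $\langle\zeta,\chi_A\rangle\zeta/(\|\zeta\|^2+\lambda)^2$. On $B$, the operator $K$ is multiplication by $\pi_B$. So the limit of $\|KF\chi_A\|$ is at least $\pi_B/(91\lambda)$. There are finitely many patterns of hit sites, so for small enough $\tau>0$,

$$\|KF\chi_A\|\ge\frac{\pi_B}{100\lambda}\ge\frac{\theta\log M_1}{300\,\lambda M_1}.\tag{10}$$

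**Step V: the joint distribution.** Let $w_{ij},w_{ij}^\perp$ be the source vectors of view $i$ at stage $j$, and let $c_0=(1-\sum_j\theta_j^{2s+2})^{1/2}$. Define

$$u=c_0\chi_{\rm root}+\sum_j\theta_j^{s+1}w_{1j},\qquad v=c_0\chi_{\rm root}+\sum_j\theta_j^{s+1}w_{2j},$$

$$a_j=w_{1j}^\perp+\chi_{A_j},\qquad b_j=w_{2j}^\perp+\chi_{{\rm relay}_j}.$$

Give $(X,Y)$ the following density with respect to the product of the marginals:

$$1+\tfrac12u(x)v(y)+\sum_j\theta_j^2a_j(x)b_j(y).$$

It is positive, because $|u|,|v|\le1.02$, $|a_j|,|b_j|\le\theta_j^{-1/2}$, and the stages have disjoint supports. It has the right marginals, because all these functions have mean zero. The site features in each block are linearly independent, so the functions lie in the closures of the ranges of the $S_i$. Thus

$$V=\tfrac12u\otimes v+\sum_j\theta_j^2\,a_j\otimes b_j .$$

The families $\{u,a_1,a_2,\dots\}$ and $\{v,b_1,b_2,\dots\}$ are orthogonal. So $\rho=\frac12$ and $\rho_2=2\max_j\theta_j^2<\rho$. By (8), the model has smoothness $s$.

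**Step VI: divergence.** The model is now fixed, so Lemmas 1 and 2 apply as $j\to\infty$. Put

$$t_1=\langle a_j,Q_1u'\rangle,\quad t_2=\langle b_j,Q_2v'\rangle,\quad\mu_1=\tfrac12\langle v,Q_2v'\rangle,\quad\mu_2=\tfrac12\langle u,Q_1u'\rangle .$$

By (3), $\mu_1,\mu_2$ and $\tilde\rho$ tend to $\frac12$ in probability. The $Q_i$ are block diagonal, so (4) gives

$$\tilde\rho t_1=\theta^{s+1}\mu_1c_1+\theta^2\|Q_1a_j\|^2t_2+O(\delta),\qquad\tilde\rho t_2=\theta^{s+1}\mu_2c_2+\theta^2\|Q_2b_j\|^2t_1+O(\delta).$$

Eliminating $t_1$, we find

$$\big(\tilde\rho^2-\theta^4\|Q_1a_j\|^2\|Q_2b_j\|^2\big)t_2=\theta^{s+1}\big(\theta^2\|Q_2b_j\|^2\mu_1c_1+\tilde\rho\mu_2c_2\big)+O(\delta).$$

The relay is hit, so $\frac12\le\|Q_2b_j\|^2\le2$. With probability tending to one, the coefficients of $c_1$ and $c_2$ in the right-hand bracket lie in $[\theta^2/5,1]$, and the coefficient of $t_2$ lies in $(0,1]$. By (9),

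$$|t_2|\ge\theta^{s+3}\omega/20-O(\delta).$$

The component of $VQ_2v'$ in the stage $j$ amplifier is $\theta^2t_2\chi_A$. From (6) and (10) we get, for an absolute constant $c'>0$,

$$\|S\tilde f\|\ge c'\,\theta_j^{s+6}/\Gamma_{N_j}-O(\delta/\lambda)\ge c'/\theta_j-o_P(1)\to\infty .$$

Finally, $R$ vanishes on the root and on the earlier stages, since all their sites are hit. By (5), $S\tilde f$ is a function of norm $O_P(1)$ plus a function supported on stages $\ge j$. The norm of $V^*$ restricted to those stages tends to zero. The largest correlation of $\tilde f(X)$ with a function of $Y$ is $\|V^*S\tilde f\|/\|S\tilde f\|$, and so it tends to zero. ∎

**Remarks.**

1. For $M_1=M_2=M$, the threshold is $M\asymp(\lambda^{-1}\log\lambda^{-1})^{1/(1+\bar s)}$. For every $s\ge1$ this is $\sqrt{\log(1/\lambda)/\lambda}$. By Theorem 2, a worst-case kernel stability bound cannot certify consistency with fewer than order $\lambda^{-3/2}$ landmarks.
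2. For $s\ge1$ and $\log M_1\lesssim M_2\le M_1$, the condition reads $M_1M_2\gtrsim\lambda^{-1}\log M_1$. It involves the product of the ranks because view 1 amplifies the approximation error of view 2.

### 2.3 A damped mapping

By (5), only the part of $\tilde f$ outside the landmark span can diverge. This suggests shrinking that part:

$$f^\circ=\Pi_1\tilde f+\frac{\lambda}{\lambda+\eta_{M_1}}(I-\Pi_1)\tilde f .$$

Here $\Pi_1\tilde f$ is the kernel interpolant of $\tilde f$ at the landmarks, so no further columns are needed.

**Theorem 4.** *Under (2) and admissible sampling, $f^\circ$ is consistent in every model of positive smoothness. Under the hypotheses of Theorem 1 and $\eta_{M_1}\le\epsilon\lambda/2$, it satisfies the bound of Theorem 1 up to an additional $\epsilon/\sqrt\lambda$.*

*Proof.* By Lemma 2, $\|R\|/(\lambda+\eta_{M_1})\le2$ with probability tending to one. Then (3) and (5) give $\|Sf^\circ-u\|=O(\beta+\delta/\lambda)=o_P(1)$. For the second claim,

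$$\|\tilde f-f^\circ\|\le\frac\epsilon2\|(I-\Pi)\tilde f\|\le\frac\epsilon2\cdot\frac{\|\hat K-\hat L\|^{1/2}}\lambda\le\frac\epsilon{\sqrt\lambda}.\qquad∎$$

## 3 Related work

The closest work is Wang (2016), who adapted to KCCA the notion of kernel stability introduced by Cortes et al. (2010). Musco and Musco (2017) combine Wang's analysis of the canonical correlation with a fast recursive sampler. Fukumizu et al. (2007) prove consistency of exact KCCA. We know of no earlier lower bound for the mapping $\tilde f$, and of no necessary condition for its consistency.

Statistical guarantees for Nyström methods are available for ridge regression (Alaoui and Mahoney, 2015; Rudi et al., 2015) and for kernel PCA (Sterge et al., 2020; Sterge and Sriperumbudur, 2022). They concern in-sample predictions or functions in the landmark span, so the second term of (5) does not arise. The lower bounds of Fernandez et al. (2019) and Bhattacharjee et al. (2026) count the entries or columns needed for regression and eigenvector approximation with a single matrix. Reapplying an exact kernel to a projected solution resembles the iteration of Sloan (1976).

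Several of our tools are borrowed. The bound on $\|R\|$ follows Alaoui and Mahoney (2015) and Rudi et al. (2015). The rest of Lemma 2 combines Maurey's sampling argument (Pisier, 1981) with the usual descent inequality for least mean squares (Cesa-Bianchi et al., 1996). Group 2 in Theorem 2, a shared direction plus private noise, is a standard hard case for column selection (Deshpande and Vempala, 2006). Building one distribution in stages is a classical way to prove slow rates (Devroye et al., 1996, Ch. 7).

## 4 An example with the Gaussian kernel

The kernels of Theorem 3 were designed to capture the logarithm and the interaction of the views. The exponent is already needed for a standard kernel.

**Theorem 5.** *Let $k_x(x,x')=e^{-(x-x')^2/2}$ on $\mathbb R$ and $k_y(y,y')=yy'$ on $\{\pm1\}$. Assume (2), uniform sampling, and $\liminf\lambda M_1^2=0$. Then there is a model of smoothness $1$ with these kernels in which $\|S_1\tilde f\|\to\infty$ in probability along a subsequence.*

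*Proof.* The law of $X$ is symmetric. Stage $j$ puts total mass $a=\theta_j/M_1$ on two points $\pm t_j$, and total mass $\theta_j-a$ on $\pm(1+\tau_j)$. Here $M_1$ is evaluated at $N_j$, and $\sum_j\theta_j\le\frac12$. The remaining mass is on $\pm1$.

Let $\chi_j$ be the odd unit function supported on $\pm t_j$, and let $h=\sum_j\theta_j\chi_j$. Since $|Kh|\le\|h\|\le1$, we may define $Y$ by $\mathbb E[Y\mid X]=Kh$. Then $V=Kh\otimes Y$, and the model has smoothness $1$. By (3) and (6), it suffices to make $\|KFKh\|$ diverge.

Fix the earlier stages and $\theta=\theta_j$, and let $E$ be the set of earlier atoms, including $\pm1$. If $N_j$ is large and the later stages are light enough, the set of landmark locations is exactly $E\cup\{\pm(1+\tau_j)\}$ with probability at least $1-3\theta$. As $\tau_j\to0$, the projection $\Pi$ converges to the projection onto the span of $\phi(E)$ and the derivatives $\phi'(\pm1)$, since these vectors are linearly independent.

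With $G=\Pi(\Pi C\Pi+\lambda)^{-1}\Pi$, we have $\|KFKh\|=\|C^{3/2}G^2CS^*h\|$. This is continuous in $(C,\Pi,S^*h)$. So we may compute with the limiting $\Pi$, with $\tau_j=0$ and without later stages, and choose those parameters small afterwards.

All operators commute with reflection, so we restrict them to odd functions. In the basis formed by the odd unit indicators of the pairs in $E$, followed by $\chi_j$,

$$L=\begin{pmatrix}A&b\\b^\top&d\end{pmatrix},\qquad d-b^\top A^{-1}b=a\,g_0(t_j)^2 ,$$

where $g_0$ is the odd unit vector in the range of $\Pi$ that vanishes on $E$. The function $g_0$ is analytic, is not identically zero, and tends to zero at infinity.

Let $N_j\to\infty$ with $\lambda M_1^2\to0$. Then $\lambda/a\to0$, so we can choose $t_j\to\infty$ with $a\,g_0(t_j)^2=\lambda$. The block $A$ has a positive definite limit and $b\to0$. Block inversion gives $\lambda L^{-1}\to\chi_j\otimes\chi_j$, and therefore $\lambda F\to\frac14\chi_j\otimes\chi_j$. Also,

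$$R=\tfrac a4\big\|(I-\Pi)(\phi(t_j)-\phi(-t_j))\big\|^2\chi_j\otimes\chi_j=(\tfrac12+o(1))\,a\,\chi_j\otimes\chi_j .$$

Since $LF=Q^2$, the operators $KFK$ and $RFR$ differ by at most $3$ in norm. Hence

$$\|KFKh\|\ge(1+o(1))\frac{\theta^3}{16\lambda M_1^2}-3,$$

and we choose $N_j$ so that this exceeds $j$. ∎

**Discussion.** These are worst-case results, and a distribution whose spectrum decays quickly needs far fewer landmarks. The failures cannot be seen from the training correlation, which converges to $\rho$ in every model. The two main lower bounds also differ in scope: Theorem 2 covers every choice of landmarks, whereas Theorem 3 covers admissible independent sampling.

## 5 Conclusions

The kernel stability bound for NKCCA can be improved by a factor of order $\sqrt\lambda$, after which its landmark count is optimal up to a logarithm. Consistency needs far fewer landmarks, and its threshold is determined up to constants by $\lambda M_1\min(M_1,M_2)^{\bar s}\gtrsim\log M_1$. Damping the component outside the landmark span removes this requirement. It remains open whether adaptive selection, such as pivoted Cholesky, lowers the exponent for the undamped mapping.

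## Appendix A. Proof of Lemma 1

We use the following form of the matrix Bernstein inequality. Let $\xi_1,\dots,\xi_n$ be i.i.d. vectors in a separable Hilbert space, with $\|\xi\|^2\le B$, $B\ge1$ and $\|\mathbb E\,\xi\otimes\xi\|\le1$. Then for $0<t\le1$,

$$\Pr\Big(\Big\|\frac1n\sum_k\xi_k\otimes\xi_k-\mathbb E\,\xi\otimes\xi\Big\|>t\Big)\le16B\,e^{-3nt^2/(8B)} .\tag{11}$$

This is the intrinsic dimension bound of Tropp (2015, Ch. 7), applied with the variance bound $\frac Bn\mathbb E\,\xi\otimes\xi$ after raising its top eigenvalue to $B/n$. See Minsker (2017) for the extension to Hilbert spaces.

Let $W_i=(C_i+\lambda)^{1/2}$. Put $C_{ii}=C_i$, $C_{12}=C_{21}^*=S_1^*VS_2$, $\hat C_{ik}=\hat S_i^*\hat S_k$ and $\hat C_i=\hat C_{ii}$. Define

$$\delta=\max_{i,k}\|W_i^{-1}(\hat C_{ik}-C_{ik})W_k^{-1}\| .$$

Apply (11) to $\xi=2^{-1/2}\big(W_1^{-1}(\phi-\mathbb E\phi),\,W_2^{-1}(\psi-\mathbb E\psi)\big)$ with $B=4/\lambda$. Centering at the sample mean adds $O_P(1/(N\lambda))$. By (2), $\delta=O_P(\sqrt{\log N/(N\lambda)})=o_P(\lambda)$.

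Let $G=\Pi(\Pi C\Pi+\lambda)^{-1}\Pi$, and define $\hat G$ from $\hat C$ in the same way. Then $Q=SGS^*$ and $\hat Q=\hat S\hat G\hat S^*$. The operator $WGW$ is an orthogonal projection, and $\hat G-G=-\hat G(\hat C-C)G$. For $\delta\le\frac12$ this gives

$$\|W\hat GW\|\le2,\qquad\|W(\hat G-G)W\|\le2\delta .$$

Thus all the operators $W\hat GW$ and $W_i^{-1}\hat C_{ik}W_k^{-1}$ are bounded, and removing their hats changes them by $O(\delta)$.

Test $\tilde T$ on the vectors $\hat S_1G_1S_1^*u$ and $\hat S_2G_2S_2^*v$, whose squared norms are at most $1+\delta$. Removing the hats yields

$$(1+\delta)\tilde\rho\ge\langle Q_1^2u,VQ_2^2v\rangle-O(\delta)\ge\rho-O(\beta+\delta).\tag{12}$$

Set $g_1=\tilde\rho^{-1}\hat G_1\hat S_1^*\hat Q_2\tilde v$ and $g_2=\tilde\rho^{-1}\hat G_2\hat S_2^*\hat Q_1\tilde u$. Then $\hat S_1g_1=\tilde u$, $\hat S_2g_2=\tilde v$ and $\|W_ig_i\|=O(1)$. Define $u'=S_1g_1$ and $v'=S_2g_2$. Their norms are $1+O(\delta)$. Removing the hats in

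$$\tilde\rho g_1=\hat G_1\hat C_{12}\hat G_2\hat C_2g_2$$

and in its view 2 counterpart, and then applying $S_i$, proves (4).

The operator $Q_1VQ_2$ maps $v$ to within $\beta$ of $\rho u$, and has norm at most $\rho_2+\beta$ on the orthogonal complement of $v$. Its adjoint behaves symmetrically. Let $u'_\perp$ and $v'_\perp$ be the components orthogonal to $u$ and $v$. By (4),

$$\tilde\rho\|u'_\perp\|\le\rho_2\|v'_\perp\|+O(\beta+\delta),\qquad\tilde\rho\|v'_\perp\|\le\rho_2\|u'_\perp\|+O(\beta+\delta).$$

Adding these and using (12) shows that both components are $O(\beta+\delta)$. Also $\tilde\rho\langle u,u'\rangle=\rho\langle v,v'\rangle+O(\beta+\delta)$. So the two inner products have the same sign, and (3) follows.

Finally, in view 1, $\tilde f=\hat C\hat Gg_1$ and $S^*(L+\lambda)^{-1}u'=CGg_1$. We have

$$\hat C\hat Gg_1=W(W^{-1}\hat CW^{-1})(W\hat GW)\,W^{-1}g_1,\qquad\|W^{-1}g_1\|=O(1/\lambda).$$

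So the two vectors differ by $O(\delta/\lambda)$. ∎

## Appendix B. Proof of Lemma 2

Write $\phi_i=\phi(x_i)$ and $\Sigma=\frac1N\sum_i\phi_i\otimes\phi_i$. Let $J^2=\gamma(\Sigma+\gamma)^{-1}$, with $J=I$ for $\gamma=\infty$. The sampling probabilities satisfy

$$Np_i=\|J\phi_i\|^2/\kappa\ge\|J\phi_i\|^2\ge\frac\gamma{1+\gamma},\qquad\kappa=\operatorname{tr}(\Sigma J^2)\le1 .\tag{13}$$

**The residual.** Let $\eta=\eta_M\le\gamma$, so that $\eta(\Sigma+\eta)^{-1}\preceq J^2$. Conditionally on the sample, apply (11) to the drawn vectors $(\Sigma+\eta)^{-1/2}\phi_i/\sqrt{Np_i}$, with $B=1/\eta$ and $t=\frac12$. With probability tending to one, the average $\Sigma_M$ of the drawn $\phi_i\otimes\phi_i/(Np_i)$ satisfies $\Sigma-\Sigma_M\preceq\frac12(\Sigma+\eta)$. Since $(I-\Pi)\Sigma_M=0$, we get

$$\|(I-\Pi)\Sigma^{1/2}\|^2\le\eta .\tag{14}$$

We have $\hat C\preceq\Sigma$, and $C\preceq2\Sigma+\lambda$ once $\delta\le\frac12$. The first two claims follow.

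**Approximating $Kh$.** Let $h\in L^2(P_X)$ be deterministic with mean zero. It may depend on $N$. The vector $g=\frac1N\sum_ih(x_i)\phi_i$ is within $O_P(\|h\|/\sqrt N)$ of $S^*h$. We approximate $g$ using three disjoint batches of $n=\lfloor M/3\rfloor$ landmarks.

Obtain $r_i$ by subtracting from $\phi_i$ the vector in the span of the first batch that minimizes $\|Jr_i\|$. Set

$$\varrho_i=\frac{\|Jr_i\|^2}{Np_i}\le\kappa,\qquad\varrho=\frac1N\sum_ih(x_i)^2\varrho_i=O_P(\|h\|^2).$$

Expectations below are conditional on the sample and the first batch. With the second batch $i_1,\dots,i_n$, put

$$e_0=\frac1N\sum_ih(x_i)r_i-\frac1n\sum_k\frac{h(x_{i_k})r_{i_k}}{Np_{i_k}} .$$

Then $g-e_0\in\operatorname{range}\Pi$ and $\mathbb E\|Je_0\|^2\le\varrho/n$.

For the $k$-th index $i$ of the third batch, put $e_k=e_{k-1}-\langle J^2e_{k-1},\phi_i\rangle\phi_i/(Np_i)$. By (13),

$$\|Je_k\|^2\le\|Je_{k-1}\|^2-\frac{\langle J^2e_{k-1},\phi_i\rangle^2}{Np_i}.$$

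Given the earlier draws, the last fraction has mean $\|\Sigma^{1/2}J^2e_{k-1}\|^2$. Let $e$ minimize this quantity over $e_0,\dots,e_{n-1}$. Telescoping gives

$$\mathbb E\|Je\|^2\le\varrho/n,\qquad\mathbb E\|\Sigma^{1/2}J^2e\|^2\le\varrho/n^2 .$$

Now set $e'=J^2e+(I-\Pi)(I-J^2)e$, so that $(I-\Pi)e'=(I-\Pi)g$. Using $I-J^2=\Sigma J^2/\gamma$, (14) and $\gamma\ge\eta\ge1/M$, we obtain

$$\|\Sigma^{1/2}e'\|\le2\|\Sigma^{1/2}J^2e\|=O_P(\sqrt\varrho/M),$$

$$\|e'\|\le\|Je\|+\sqrt M\,\|\Sigma^{1/2}J^2e\|=O_P(\sqrt{\varrho/M}).$$

Next, decompose

$$Kh=Lh+Se'-S\Pi e'+O_P(\|h\|/\sqrt N).$$

We have $\|(I-Q)L\|\le\lambda$, $\|(I-Q)S\Pi\|\le\sqrt\lambda$ and $\|Se'\|^2\le2\|\Sigma^{1/2}e'\|^2+\lambda\|e'\|^2$. Since $\sqrt{\lambda/M}\le\lambda+1/M$ and $N^{-1/2}=o(\lambda)$, it follows that

$$\|(I-Q)Kh\|=O_P\big(\lambda\|h\|+\sqrt\varrho/M\big).\tag{15}$$

**The case $s<1$.** Take $t=\lambda+1/M$ and $h=(K+t)^{-1}u$, so that $u=Kh+th$. Since $u\in\operatorname{range}(K^s)$, dominated convergence over the spectrum of $K$ gives $t\|h\|=o(t^s)$. Then (15) gives $\|(I-Q)u\|=o_P(t^s)$.

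**The case $s\ge1$.** Here $u=Kh$ for a fixed $h$, and by (15) it suffices to show that $\varrho\to0$ in probability. Since $h^2$ is integrable and $\varrho_i\le1$, it is enough that $\frac1N\sum_i\varrho_i\to0$.

Let $H(t)=\sum_k\min(t,\sigma_k(\Sigma))$. For every $\ell$,

$$\mathbb EH(t)\le\ell t+\sum_{k>\ell}\sigma_k(\mathbb E\,\phi\otimes\phi).$$

So $H(t)\to0$ in probability whenever $t\to0$. Passing to subsequences, there are two possibilities.

- If $\gamma\to0$, then $\varrho_i\le\kappa\le H(\gamma)\to0$.
- If $\gamma\ge\gamma_0>0$, let $\Pi'$ project onto the span of the first batch. By (13), and by (14) applied to that batch, with probability tending to one,
$$\frac1N\sum_i\varrho_i\le(1+\gamma_0^{-1})\operatorname{tr}\big((I-\Pi')\Sigma(I-\Pi')\big)\le(1+\gamma_0^{-1})H(\eta_n)\to0 .\qquad∎$$
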